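# Near-Optimal Learning from Arbitrary Demonstrations in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations do not identify a reward function, and the usual models of how they are produced are rarely accurate. We show that one can nevertheless match the demonstrator's expected performance at a nearly optimal rate, in polynomial time, with no behavioural model. We assume known dynamics and $N$ demonstrations, which may be suboptimal, history-dependent and adaptively generated. For $d$ normalised linear features, our error is $\tilde O(\sqrt d/N)$. For tabular tasks with $S$ states, $A$ actions and horizon $H$, it is $\tilde O(SH(A+H^{\alpha})/N)$ for every fixed $\alpha>0$. For deterministic demonstrators this improves to $\tilde O(SH^{1+\alpha}/N)$, compared with the previous polynomial-time bound of $O(SH^{3/2}/N)$ and a lower bound of $\Omega(SH/N)$. The main tool is an online procedure that obtains the variance reduction of potential shaping while keeping the learning problem convex.

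## 1 Introduction

When a task is easier to perform than to score, it is natural to teach it by demonstration. Skalse et al. (2023) determine what unlimited demonstrations reveal under three standard behavioural models. The reward remains ambiguous, but the ambiguity does not prevent acting well in the same environment. They leave open what can be guaranteed from finite data, and what happens when the demonstrator follows none of these models.

One can do without a behavioural model by matching the demonstrator's feature expectations, since this matches its value under every candidate reward. The resulting problem is convex, but random transitions add noise of order $N^{-1/2}$. Much of this noise disappears if each candidate reward is first shaped by its own optimal value function. However, that operation is nonlinear in the reward, and it destroys convexity.

We show how to obtain both benefits. We construct an exactly unbiased estimate of the demonstrator's feature expectations whose expected distance from the achievable set is of order $1/N$. Projecting onto that set gives a policy whose expected value matches the demonstrator's, for all rewards at once.

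Section 2 describes the construction, and Section 3 states our two main theorems. Both concern polynomial-time algorithms, and neither makes any assumption about the demonstrator. The second implies that errors compound almost linearly in the horizon. Section 4 gives consequences and lower bounds.

### 1.1 Related Work

Feature matching is due to Abbeel and Ng (2004). Their guarantee, and that of Syed and Schapire (2007), decays as $N^{-1/2}$.

For deterministic demonstrators in tabular tasks, Rajaraman et al. (2020) show that the optimal error is of order $SH^2/N$ when the dynamics are unknown. With known dynamics, they prove an upper bound of order $SH^{3/2}/N$ and a lower bound of order $SH/N$.

The closest work is by Rajaraman et al. (2021). They attain $SH^{3/2}/N$ in polynomial time, and show that error $\Omega(H^{3/2}/N)$ must occur with constant probability for some suboptimal demonstrator. They ask whether optimality of the demonstrator helps. They show that it does in a four-state example, and in three-state tasks with terminal rewards. The idea of seeking a nearly unbiased imitator comes from their work. We answer their question for all finite tasks, with an efficient algorithm.

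Joshi et al. (2025) obtain $1/N$ rates for finite reward classes and optimal demonstrators in contextual bandits. Dewasurendra (2026) treats continuous classes by hedging over several scales, with a method that is expensive in general. Schlaginhaufen and Kamgarpour (2026) prove fast rates for excess KL risk in entropy-regularised inverse reinforcement learning. They also identify the transition martingale as the source of the nonconvexity described above.

We borrow several techniques:

- Our correction is a control variate, as in doubly robust evaluation (Jiang and Li, 2016).
- We implement exponential weights by log-concave sampling, following Kalai and Vempala (2002).
- Using a different temperature at each scale is a form of chaining (Gaillard and Gerchinovitz, 2015; Asadi and Abbe, 2020).
- Least squares with increasing weights is familiar from flow algorithms (Christiano et al., 2011).

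### 1.2 Preliminaries

An *environment* has disjoint layers of states $\mathcal S_0,\dots,\mathcal S_H$, each of size at most $S$, with $\mathcal S_0=\{s_0\}$ and $\mathcal S_H=\{\bot\}$. A random initial state is modelled by one extra layer. Each nonterminal state has at most $A$ actions. A state–action pair $e=(s,a)$ leads to a known distribution $P_e$ on the next layer. We write $P_eV=\sum_{s'}P_e(s')V(s')$.

Each pair has a feature vector $\phi(e)\in\mathbb R^d$, and a parameter $r\in\mathbb R^d$ gives the reward $r_e=\langle r,\phi(e)\rangle$. Rewards that also depend on the successor state reduce to state–action rewards by $S'$-redistribution (Skalse et al., 2023).

A trajectory $\xi$ with pairs $e_h=(s_h,a_h)$ has *feature sum* $c(\xi)=\sum_{h<H}\phi(e_h)$. A policy has *feature expectation* $\mu^\pi=\mathbb E_\pi c(\xi)$ and value $J_r(\pi)=\langle r,\mu^\pi\rangle$. The optimal value function is $V^\star_r$.

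The set $\mathcal M$ of feature expectations is a linear image of the occupancy polytope. Each of its points is attained by a Markov policy, and $\max_{\mu\in\mathcal M}\langle r,\mu\rangle=V_r^\star(s_0)$.

The learner observes trajectories $\xi_1,\dots,\xi_N$, and no rewards. We assume only that each successor state has law $P_e$, conditional on everything before it. Actions may depend arbitrarily on the past, including earlier trajectories. The benchmark is
$$
\bar\mu=\frac1N\sum_{i=1}^N\mathbb E\,c(\xi_i),\qquad \bar J_r=\langle r,\bar\mu\rangle .
$$

We write $M=3SAHNd$ and $\Lambda=\log M$. Unmarked norms are Euclidean. Running times count real arithmetic operations, elementary function evaluations and random draws.

## 2 Our Framework

### 2.1 Unbiased and Nearly Achievable Estimates

**Proposition 2.1.** *Fix a norm. Suppose that $\mathbb Ey=N\bar\mu$ and $\mathbb E\operatorname{dist}(y,N\mathcal M)\le\beta$. If $\mu^{\hat\pi}$ is a point of $\mathcal M$ closest to $y/N$, then $\mathbb E\mu^{\hat\pi}$ is within $\beta/N$ of $\bar\mu$.*

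This is Jensen's inequality applied to $\mu^{\hat\pi}-y/N$. For the $\ell_1$ and $\ell_2$ norms, the projection is a convex program of polynomial size, and accuracy $1/N$ suffices.

The raw sum $\sum_i c(\xi_i)$ is unbiased, but can lie at distance of order $\sqrt N$ from $N\mathcal M$. We will add a mean-zero correction that makes this distance polylogarithmic in $N$.

### 2.2 Reward Transformations as Control Variates

For a function $V$ on states with $V(\bot)=0$, define the *gap*
$$
g_e(r,V)=V(s)-r_e-P_eV,\qquad e=(s,a).
$$
Its negative is obtained from $r$ by potential shaping (Ng et al., 1999) and $S'$-redistribution.

Let $\delta_s$ be the point mass at $s$. The transition noise along a trajectory is the martingale
$$
m_0=\delta_{s_0},\qquad m_{h+1}=m_h+\delta_{s_{h+1}}-P_{e_h}.
$$
Telescoping gives
$$
\sum_{h<H}g_{e_h}(r,V)=\langle m_H,V\rangle-\langle c(\xi),r\rangle. \tag{1}
$$

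If $V=V^\star_r$, the gaps are nonnegative, and the variance of their sum is controlled by its mean. We want a correction with the same property that is linear in $r$.

### 2.3 The Correction Procedure

Partition the feature coordinates into at most $H$ groups, and write $v^j$ for the part of $v$ in group $j$. Let $\mathcal K$ be a product of unit balls or probability simplices, one per group, that contains every possible $c(\xi)$.

The procedure takes a positive semidefinite quadratic form $Q(m,v)$, a tolerance $\varepsilon>0$ and a trajectory. For positive weights $w$, put
$$
Q_w(m,v)=Q(m,v)+\sum_j w^j\|v^j\|^2 .
$$
Start with $u_0=0$ and $w_0^j=\varepsilon$. For $h=0,\dots,H-1$:

1. Read $e_h$. For each possible successor $s'$, find a *forecast* $v(s')\in\mathcal K$ that minimises $Q_{w_h}(m_h+\delta_{s'}-P_{e_h},\,\cdot\,)$ to within $\varepsilon$.
2. Compute $\bar v=\sum_{s'}P_{e_h}(s')v(s')$ and $\sigma_h^j=\sum_{s'}P_{e_h}(s')\|v^j(s')-\bar v^j\|^2$.
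3. Read $s_{h+1}$. Set $u_{h+1}=u_h+v(s_{h+1})-\bar v$ and $w_{h+1}^j=w_h^j(1+\sigma_h^j/2)$.

Return the *corrected feature sum* $x=c(\xi)-u_H$.

**Lemma 2.2.** *Fix $Q$ before $\xi$ is generated, and let $\bar q=\mathbb E\,Q(m_H,c(\xi))$. For every demonstrator:*

1. *$\mathbb Ex=\mathbb Ec(\xi)$, and $\|x^j\|\le1+2H$ always;*
2. *$\mathbb E\,Q(m_0,x)\le4\bar q+6H\varepsilon$;*
3. *$\mathbb P(\max_j\|x^j\|>1+t)\le(\bar q/\varepsilon+5H)e^{-t/4}$ for every $t>0$.*

Part 2 lets us replace the nonlinear expression (1) by a linear correction, at a constant cost in any chosen quadratic form. Part 3 keeps that correction small in every group. Neither requires knowledge of the demonstrator's policy.

### 2.4 The Learning Algorithm

Start with $y_0=0$. In round $i=0,\dots,N-1$, use $y_i$ to define a distribution $\nu_i$ over reward hypotheses and a quadratic form $Q_i$. Estimate $Q_i$ by sampling, apply the correction procedure to $\xi_{i+1}$, and set $y_{i+1}=y_i+x$. Finally, project $y_N/N$ onto $\mathcal M$.

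We take $\varepsilon=M^{-C_0}$ for a large constant $C_0$. It remains to choose $\nu_i$ and $Q_i$.

## 3 Guarantees for Arbitrary Demonstrators

Proofs are given in Appendices B and C. Below, $C_2$ denotes a sufficiently large constant.

### 3.1 Linear Rewards

Call the features *normalised* if every possible trajectory fragment ending in $\bot$ has a feature sum of norm at most one.

**Theorem 3.1.** *For normalised features, there is a randomised algorithm that runs in time polynomial in $S,A,H,N,d$ and returns a Markov policy $\hat\pi$ such that, for every demonstrator,*
$$
\bigl\|\mathbb E\mu^{\hat\pi}-\bar\mu\bigr\|\le \frac{C\sqrt d\,\Lambda^2}{N},
$$
*where $C$ is an absolute constant. Hence $|\mathbb EJ_r(\hat\pi)-\bar J_r|$ satisfies the same bound whenever $\|r\|\le1$.*

Here there is one group, and $\mathcal K$ is the unit ball. Put $T=\Lambda/\sqrt d$ and $\kappa=C_2\sqrt d\,\Lambda^2$. On $[-1,1]^d$, define the concave function
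$$
F_i(r)=\langle r,y_i\rangle-iV_r^\star(s_0)-\tfrac\kappa2\|r\|^2 .
$$
We take $\nu_i\propto e^{F_i/T}$ and
$$
Q_i(m,v)=\operatorname{Var}_{r\sim\nu_i}\bigl(\langle m,V_r^\star\rangle-\langle v,r\rangle\bigr).
$$

### 3.2 Tabular Rewards

Call the features *tabular* if there is one group of coordinates per layer, and each $\phi(e)$ is a standard basis vector in the group of its layer. State–action indicators are an example, with $d\le SAH$. State indicators are another, with $d\le SH$.

**Theorem 3.2.** *Fix an integer $L\ge1$. For tabular features, there is a randomised algorithm that runs in time polynomial in $S,A,H,N,d$ and returns a Markov policy $\hat\pi$ such that, for every demonstrator,*
$$
\bigl\|\mathbb E\mu^{\hat\pi}-\bar\mu\bigr\|_1\le \frac{C_L\,(d+SH^{1+1/L})\,\Lambda^4}{N}.
$$
*In particular, with state–action indicators, every reward function with values in $[0,1]$ satisfies*
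$$
|\mathbb EJ_r(\hat\pi)-\bar J_r|\le \frac{C_L\,SH(A+H^{1/L})\,\Lambda^4}{N}.
$$

Applying Theorem 3.1 to these features would give $H^{3/2}$. To do better, we use the fact that all influence across a layer passes through the $S$ values at that layer. Only a few directions in reward space therefore have long-range effects, and only these need a high temperature.

**Blocks and levels.** Append trivial layers so that $H=b^L$ for an integer $b\ge2$. This increases $H$ by a factor of at most $2^L$. A *$k$-block* is an interval of layers $[jb^k,(j+1)b^k)$, for $0\le k\le L$.

A hypothesis is a pair $\theta=(r,V)$, with $r\in[0,1]^d$ and $V(s)\in[0,H-h]$ for $s\in\mathcal S_h$. Write $V_h$ for the restriction of $V$ to layer $h$. We assign each variable a *level*:

- $r$ has level $0$;
- for $0<h<H$, $V_h$ has level $k$ if $b^{k-1}$ divides $h$ but $b^k$ does not;
- $V_0$ has level $L$.

**The distribution.** Let $\omega(\theta)=\sum_e\max\{0,-g_e(r,V)\}$, and define the concave function
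$$
F_i(\theta)=\langle r,y_i\rangle-iV(s_0)-\tfrac12\|r\|^2-\omega(\theta)/\varepsilon .
$$
For a function on a box, write $\operatorname{smax}_T f=T\log(\text{average of }e^{f/T})$. Put $T=C_2\Lambda^3$ and $T_k=Tb^k$. Starting from $F_i^{(0)}=F_i$, obtain $F_i^{(k+1)}$ by applying $\operatorname{smax}_{T_k}$ to $F_i^{(k)}$ over the variables of level $k$.

To sample from $\nu_i$, draw the levels in the order $L,L-1,\dots,0$. Given the higher levels, level $k$ has density proportional to $\exp(F_i^{(k)}/T_k)$.

**The quadratic form.** Let $\mathcal F_k$ be generated by the variables of level greater than $k$, so that $\mathcal F_L$ is trivial. Define the seminorm
$$
\|f\|_{\nu_i}^2=\sum_{k=0}^L b^{-k}\,\mathbb E_{\nu_i}\operatorname{Var}(f\mid\mathcal F_k).
$$

Let $\mathsf B_{h,p}W(s)=\max_\pi\mathbb E_\pi[W(s_p)\mid s_h=s]$. If $V_h$ has level $k$, let $p(h)$ be the right endpoint of the $k$-block containing $h$. Define a clipped value function $U=U(V)$ backwards from $U_H=0$. For $s\in\mathcal S_h$ and $p=p(h)$, let $U(s)$ be the point nearest to $V(s)$ in the interval
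$$
\bigl[\mathsf B_{h,p}U_p(s),\ \mathsf B_{h,p}U_p(s)+p-h\bigr].
$$
Note that $U(s_0)=V(s_0)$.

We take $\mathcal K$ to be the product of the layers' simplices, and
$$
Q_i(m,v)=\bigl\|\langle m,U\rangle-\langle v,r\rangle\bigr\|_{\nu_i}^2 .
$$

## 4 Additional Results

Proofs are given in Appendix D.

### 4.1 Deterministic Demonstrators and Discounted Tasks

**Corollary 4.1.** *Fix $L$. Suppose that the demonstrations are independent runs of a deterministic Markov policy $\pi^E$. There is a polynomial-time algorithm such that every reward function with values in $[0,1]$ satisfies*
$$
|J_r(\pi^E)-\mathbb EJ_r(\hat\pi)|\le\beta:=C_L\,SH^{1+1/L}\Lambda^4/N .
$$
*If $\pi^E$ is optimal for $r$, then $J_r(\pi^E)-J_r(\hat\pi)\le\beta/\delta$ with probability at least $1-\delta$.*

Thus the $H^{3/2}$ lower bound of Rajaraman et al. (2021) does not extend to optimal demonstrators. For suboptimal demonstrators, it describes fluctuations around the mean rather than a loss in expected value.

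The next result concerns the setting of Skalse et al. (2023).

**Corollary 4.2.** *Consider a stationary MDP with $S$ states, $A$ actions, discount $\gamma$ and rewards $R(s,a,s')\in[0,1]$. There is an algorithm, polynomial in $S,A,N,(1-\gamma)^{-1}$, whose expected discounted value is within*
$$
\frac{C\,SA}{(1-\gamma)N}\log^2\frac{3SAN}{1-\gamma}
$$
*of the demonstrator's, for every demonstrator and every such reward function.*

### 4.2 Lower Bounds

**Proposition 4.3.** *Even for optimal deterministic demonstrators and two actions, every learner has worst-case expected regret at least:*

1. *$\sqrt d/(4N)$ for normalised features and $\|r\|\le1$, when $d\le N$;*
2. *$(S-1)(H-1)/(8N)$ for rewards in $[0,1]$, when $S\le N$.*

Both are missing-mass arguments, and the second rate is due to Rajaraman et al. (2020). Theorem 3.1 is therefore optimal up to logarithms. Corollary 4.1, and Theorem 3.2 for bounded $A$, are optimal up to logarithms and the factor $H^{1/L}$.

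### 4.3 Estimated Dynamics

**Proposition 4.4.** *Run either main algorithm with distributions $\hat P_e$ in place of $P_e$. Suppose each $\hat P_e$ is supported within the support of $P_e$, and is within total variation $1/(HN^2)$ of it. Then the bound in Theorem 3.1 increases by at most $6/N$, and the bound in Theorem 3.2 by at most $6H/N$.*

Exact knowledge of the dynamics can thus be replaced by polynomially many reward-free samples from a generative model.

## 5 Discussion

### 5.1 Limitations and Future Work

Our main guarantees average over the data and the learner's randomness. For suboptimal demonstrators, the value obtained from one dataset can fluctuate by more. The lower bound of Rajaraman et al. (2021) shows that this is unavoidable.

We have not obtained a polynomial-time tabular algorithm with only logarithmic overhead, since the degree of our running time grows with $L$. The degrees are large, and we make no claim of practicality. We also do not know whether the dependence on $A$ is necessary for arbitrary demonstrators.

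Finally, we return a policy for the demonstrated environment. We do not recover the reward or guarantee transfer to substantially different dynamics.

### 5.2 Conclusion and Implications

Identifying a reward requires assumptions about the demonstrator. Matching the demonstrator's expected performance requires none. For normalised linear rewards, arbitrary demonstrations and polynomial time achieve the same worst-case rate as optimal demonstrations and unlimited computation, up to logarithms. For tabular rewards with a bounded number of actions, the same holds up to an arbitrarily small power of the horizon.

## A Directory of Results

All upper bounds are attained in polynomial time, for fixed $L$. Logarithmic factors are omitted.

| Rewards | Demonstrator | Error in expected value | Result | Proof |
|---|---|---|---|---|
| Normalised linear | Arbitrary | $\sqrt d/N$ | Theorem 3.1 | C.1 |
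| Tabular | Arbitrary | $SH(A+H^{1/L})/N$ | Theorem 3.2 | C.2 |
| Tabular | Deterministic Markov | $SH^{1+1/L}/N$ | Corollary 4.1 | D |
| Stationary, discounted | Arbitrary | $SA/((1-\gamma)N)$ | Corollary 4.2 | D |

## B Properties of the Correction and the Potentials

We use four published results.

**(F1) Marginals** (Prékopa, 1973). Applying $\operatorname{smax}_T$ over some variables of a jointly concave function gives a concave function of the others.

**(F2) Concentration** (Bobkov and Ledoux, 2000). Let $\nu\propto e^{G}$ on a convex body, where $G(r)+\lambda\|r\|^2/2$ is concave. Every $K$-Lipschitz $f$ satisfies $\mathbb E_\nu e^{a(f-\mathbb E_\nu f)}\le e^{a^2K^2/(2\lambda)}$ for all real $a$.

**(F3) Vector martingales** (Pinelis, 1994). Let a Euclidean martingale start at zero, with increments of norm at most $D$ and predictable quadratic variation at most $v$. Its final norm exceeds $t$ with probability at most $2\exp(-t^2/(2v+2Dt/3))$.

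**(F4) Sampling** (Applegate and Kannan, 1991). Let $f$ be concave and $K$-Lipschitz on the unit cube in $\mathbb R^n$. A Metropolis walk on a grid samples from the density proportional to $e^f$, to total variation $\delta$, in $\operatorname{poly}(n,K,1/\delta)$ steps. Other boxes are handled by rescaling.

**Proof of Lemma 2.2.** The forecasts are computed before $s_{h+1}$ is read. Hence $u_h$ is a martingale, with increments of norm at most $2$ in each group. This proves part 1.

Let $q_w(m)=\min_{v\in\mathcal K}Q_w(m,v)$ and $W_h=\sum_jw_h^j$. Let $\mathbb E_h$ condition on everything just before $s_{h+1}$ is read, and write $\Delta_h=(m_{h+1}-m_h,\,u_{h+1}-u_h)$. The weights increase, $\Delta_h$ has conditional mean zero, and $\bar v\in\mathcal K$. Therefore
$$
\begin{aligned}
\mathbb E_hq_{w_{h+1}}(m_{h+1})
&\ge\mathbb E_hQ_{w_h}(m_{h+1},v(s_{h+1}))-\varepsilon\\
&=Q_{w_h}(m_h,\bar v)+\mathbb E_hQ(\Delta_h)+\sum_jw_h^j\sigma_h^j-\varepsilon\\
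&\ge q_{w_h}(m_h)+\mathbb E_hQ(\Delta_h)+2(W_{h+1}-W_h)-\varepsilon .
\end{aligned}
$$
Sum over $h$, and use the orthogonality of martingale increments. At the start, $q_{w_0}(m_0)\ge0$ and $W_0\le H\varepsilon$. At the end, $c(\xi)\in\mathcal K$ gives $q_{w_H}(m_H)\le Q(m_H,c(\xi))+W_H$. We obtain
$$
\mathbb E\,Q(m_H-m_0,u_H)+\mathbb EW_H\le\bar q+3H\varepsilon. \tag{2}
$$
Part 2 follows because $(m_0,x)=(m_H,c(\xi))-(m_H-m_0,u_H)$.

For part 3, we have $0\le\sigma_h^j\le1$, so $w_H^j\ge\varepsilon\exp(\sum_h\sigma_h^j/3)$. By (2) and Markov's inequality,
$$
\mathbb P\Bigl(\max_j\sum_h\sigma_h^j>t\Bigr)\le(\bar q/\varepsilon+3H)e^{-t/3}.
$$
Stop each $u^j$ just before its predictable variation would exceed $t$. By (F3), the stopped martingale has norm greater than $t$ with probability at most $2e^{-3t/10}$. A union bound over the groups completes the proof. ∎

**Lemma B.1.** *Suppose that $\mathbb EY=0$, that $|Z|\le1$, and that $\mathbb Ee^{aY}\le e^{\eta a^2}$ for all real $a$, where $0<\eta\le1$. Then*
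$$
\log\mathbb Ee^{Y+Z}\le\mathbb EZ+2\operatorname{Var}(Y+Z)+e^{4-1/(8\eta)} .
$$

*Proof.* Let $X=Y+Z-\mathbb EZ\le Y+2$. The polynomial $1+t+2t^2$ is positive everywhere, and is at least $e^t$ for $t\le3$. Thus
$$
\mathbb Ee^X\le1+2\mathbb EX^2+e^2\,\mathbb E[e^Y;\,Y>1].
$$
Chernoff's bound gives $\mathbb P(Y>1)\le e^{-1/(4\eta)}$. By Cauchy–Schwarz, the last expectation is at most $e^{2\eta-1/(8\eta)}$. Take logarithms. ∎

**Lemma B.2.** *Let $(f_h)$ be a finite bounded sequence adapted to a filtration $(\mathcal H_h)$, and let $G_h=\mathbb E[\sum_{j\ge h}f_j\mid\mathcal H_h]$. Then $\mathbb E(\sum_hf_h)^2\le2\,\mathbb E\sum_h|f_h||G_h|$.*

*Proof.* Use $(\sum_hf_h)^2\le2\sum_hf_h\sum_{j\ge h}f_j$, and condition the $h$-th term on $\mathcal H_h$. ∎

**Lemma B.3.** *Let $f$ be $K$-Lipschitz in the supremum norm, with $K\ge1$, on an $n$-dimensional box whose side lengths lie in $[1,2H]$. If $\nu\propto e^{f/T}$, then*
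$$
\max f-1-Tn\log(2HK)\le\operatorname{smax}_Tf\le\mathbb E_\nu f .
$$
*Moreover, $\operatorname{smax}_T$ preserves Lipschitz constants in any remaining variables.*

*Proof.* The points within $1/K$ of a maximiser occupy at least a fraction $(2HK)^{-n}$ of the box. This gives the first inequality. The difference $\mathbb E_\nu f-\operatorname{smax}_Tf$ equals $T\,\mathrm{KL}(\nu\,\|\,\text{uniform})$, which gives the second. The last claim holds because $\operatorname{smax}_T$ is monotone and commutes with adding constants. ∎

**Lemma B.4.** *In either algorithm, with $L$ fixed, one can compute in polynomial time a positive semidefinite form $\hat Q_i$ with polynomially bounded coefficients. With probability at least $1-\varepsilon$, every coefficient is within $\varepsilon$ of the corresponding coefficient of $Q_i$.*

*Proof.* By Lemma 2.2(1), $y_i$ is polynomially bounded. Thus $F_i$ is concave, efficiently evaluable, and has polynomially bounded values and Lipschitz constant. By (F1) and Lemma B.3, each $F_i^{(k)}$ is concave and obeys the same bounds.

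The walk in (F4) uses $f$ only in its acceptance probabilities. Suppose that each value is supplied to accuracy $\delta'$, with failure probability $\delta'$. Each step can then be coupled with the exact step, except with probability $O(\delta')$. So evaluations with inverse-polynomial error suffice for sampling.

Next,
$$
\operatorname{smax}_Tf=\int_0^1\mathbb E_{\nu^{(a)}}f\,da,\qquad \nu^{(a)}\propto e^{af/T}.
$$
Sampling and Monte Carlo averaging therefore turn a polynomial-time approximate evaluator for $F_i^{(k)}$ into one for $F_i^{(k+1)}$. There are only $L+1$ levels. Hence every conditional distribution defining $\nu_i$ can be sampled to inverse-polynomial accuracy in polynomial time.

Finally, $\mathbb E\operatorname{Var}(f\mid\mathcal F_k)=\frac12\mathbb E(f(\theta)-f(\theta'))^2$, where $\theta,\theta'$ are conditionally independent copies given $\mathcal F_k$. Averaging these squares over polynomially many pairs gives a positive semidefinite form, and Hoeffding's inequality gives the accuracy. Both $V_r^\star$ and $U(V)$ are computed by dynamic programming. The linear algorithm is the case of a single level. ∎

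The forecasts are computed in polynomial time by the ellipsoid method. The weights are at most $(3/2)^H$, so their logarithms are polynomially bounded. Together with Lemma B.4, this proves both running-time claims.

## C Proofs for Section 3 Results

We write $\mathrm{neg}$ for a quantity bounded by $CM^{c}\varepsilon$. The exponent $c$ does not depend on $C_0$, while $C$ may depend on our fixed constants. We choose $C_0$ so that $N\cdot\mathrm{neg}=O(1)$.

Fix a round $i$, and condition on all previous rounds. Write $\nu=\nu_i$ and $\xi=\xi_{i+1}$. Let $\mathbb E_\xi$ average over this trajectory and the learner's fresh randomness.

Apply Lemma 2.2 to $\hat Q_i$, and then use Lemma B.4. All vectors at which the forms are evaluated are polynomially bounded. For a sufficiently large constant $C_1$, we get
$$
\begin{gathered}
\mathbb E_\xi x=\mathbb E_\xi c(\xi),\qquad
\mathbb P\bigl(\max_j\|x^j\|>C_1\Lambda\bigr)\le\varepsilon,\\
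\mathbb E_\xi Q_i(m_0,x)\le4\,\mathbb E_\xi Q_i(m_H,c(\xi))+\mathrm{neg}.
\end{gathered}\tag{3}
$$
In particular, $\mathbb Ey_N=N\bar\mu$. We choose $C_2$ last.

### C.1 Proof of Theorem 3.1

Let $\Psi_i=\operatorname{smax}_TF_i$. Define
$$
z(r)=\langle r,x\rangle-V_r^\star(s_0),\qquad
\Gamma(r)=\sum_hg_{e_h}(r,V_r^\star),\qquad
\ell=\mathbb E_\xi\mathbb E_\nu\Gamma\ge0 .
$$
Then $F_{i+1}=F_i+z$. By (1) and (3),
$$
\mathbb E_\xi\mathbb E_\nu z=-\ell,\qquad
\mathbb E_\xi\operatorname{Var}_\nu z\le4\,\mathbb E_\xi\operatorname{Var}_\nu\Gamma+\mathrm{neg}. \tag{4}
$$

**The variance of $\Gamma$.** Draw $r,r'$ from $\nu$, independently of each other and of $\xi$. Let $\mathcal H_h$ be the history through $e_h$. For fixed $r,r'$, apply Lemma B.2 to
$$
f_h=g_{e_h}(r,V_r^\star)-g_{e_h}(r',V_{r'}^\star).
$$
Telescoping gives $G_h=D_h(r)-D_h(r')$, where
$$
D_h(r)=V_r^\star(s_h)-\Bigl\langle r,\ \mathbb E\Bigl[\sum_{j\ge h}\phi(e_j)\Bigm|\mathcal H_h\Bigr]\Bigr\rangle .
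$$
The features are normalised, so $D_h$ is $2$-Lipschitz for every history. Apply (F2) with $\lambda=\kappa/T$. Since $\kappa T=C_2\Lambda^3$, for every history we have $|G_h|\le T/32$, except with probability $\varepsilon$ over $r,r'$.

The gaps are nonnegative, so $\mathbb E\sum_h|f_h|\le2\ell$. Hence
$$
\mathbb E_\xi\operatorname{Var}_\nu\Gamma=\tfrac12\mathbb E\Bigl(\sum_hf_h\Bigr)^2\le T\ell/16+\mathrm{neg}. \tag{5}
$$

**The change in potential.** If $\|x\|\le C_1\Lambda$, then $z$ is $(C_1\Lambda+1)$-Lipschitz. By (F2), Lemma B.1 applies to $Y=(z-\mathbb E_\nu z)/T$ and $Z=0$, with $\eta=(C_1\Lambda+1)^2/(2C_2\Lambda^3)$. For large $C_2$, it gives
$$
\Psi_{i+1}-\Psi_i=T\log\mathbb E_\nu e^{z/T}\le\mathbb E_\nu z+\frac2T\operatorname{Var}_\nu z+\mathrm{neg}.
$$
The complementary event has probability at most $\varepsilon$, and $z$ is always polynomially bounded. Combining with (4) and (5),
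$$
\mathbb E_\xi[\Psi_{i+1}-\Psi_i]\le-\ell+\ell/2+\mathrm{neg}.
$$
Since $\Psi_0\le0$, it follows that $\mathbb E\Psi_N\le C$.

**The distance to $N\mathcal M$.** By convex duality and Lemma B.3,
$$
\operatorname{dist}_2(y_N,N\mathcal M)
=\max_{\|r\|\le1}\bigl[\langle r,y_N\rangle-NV_r^\star(s_0)\bigr]
\le\max F_N+\frac\kappa2
\le\Psi_N+CTd\Lambda+\frac\kappa2 .
$$
The expectation of the right side is at most $C\sqrt d\,\Lambda^2$. Proposition 2.1 completes the proof. ∎

### C.2 Proof of Theorem 3.2

Let $\Psi_i=F_i^{(L+1)}$, which is a number. Define
$$
z(\theta)=\langle r,x\rangle-V(s_0),\qquad \tilde g_e=g_e(r,U),\qquad
\Gamma=\sum_h\tilde g_{e_h},\qquad \ell=\mathbb E_\xi\mathbb E_\nu\Gamma .
$$
Again $F_{i+1}=F_i+z$. Since $U(s_0)=V(s_0)$, equations (1) and (3) give
$$
\mathbb E_\xi\mathbb E_\nu z=-\ell,\qquad
\mathbb E_\xi\|z\|_\nu^2\le4\,\mathbb E_\xi\|\Gamma\|_\nu^2+\mathrm{neg}. \tag{6}
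$$

Level $0$ has $d$ variables, and level $k\ge1$ has at most $SH/b^{k-1}$. Applying Lemma B.3 at each level gives
$$
\max F_i-D\le\Psi_i\le\mathbb E_\nu F_i,\qquad D=C_L\,T\Lambda\,(d+SHb). \tag{7}
$$
Now $F_i(0)=0$ and $F_i\le\|y_i\|_1-\omega/\varepsilon$. Therefore
$$
\mathbb E_\nu\omega\le\varepsilon(\|y_i\|_1+D)\le\mathrm{neg}. \tag{8}
$$

We also need the block structure of $\nu$. Write $F_i=\sum_h\psi_h(V_h,r^h,V_{h+1})$, where $\psi_h$ collects the terms from layer $h$, including $-\frac12\|r^h\|^2$. Inductively, for $k<L$,
$$
F_i^{(k+1)}=\sum_{k\text{-blocks }I}F_I ,
$$
where $F_I$ depends only on $V$ at the two endpoints of $I$. Consequently, the variables inside different $k$-blocks are independent given $\mathcal F_k$. The top block has no fixed endpoint variables, and for it $F_I=\Psi_i$.

**Lemma C.1.** *The clipped values have the following properties.*

1. *On a $k$-block, $U$ depends only on $\mathcal F_k$ and the variables inside that block. At the block's right endpoint, $U$ is $\mathcal F_k$-measurable.*
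2. *If $V,V'$ agree on all levels greater than $k$, then $\|U(V)-U(V')\|_\infty\le b^k$.*
3. *$\tilde g_e\ge-2H\omega(\theta)$ for every $e$.*

*Proof.* The function $U_h$ depends only on $V$ along the chain $h,p(h),p(p(h)),\dots$. Levels increase strictly along this chain until it reaches $H$. This proves part 1.

Let $q$ be a multiple of $b^k$, and let $q-b^k<h\le q$. The chain from $h$ then passes through $q$. The operators $\mathsf B$ compose, are monotone, and commute with adding constants. Hence
$$
\mathsf B_{h,q}U_q\le U_h\le\mathsf B_{h,q}U_q+q-h. \tag{9}
$$
For $k<L$, the functions $U(V)$ and $U(V')$ agree at all multiples of $b^k$, so (9) gives part 2. For $k=L$, use $0\le U\le H$.

For part 3, first suppose that $\omega=0$. Rewards are nonnegative, so $V_h\ge\mathsf B_{h,p}V_p$. Backward induction shows that $U\le V$, and that
$$
U_h=\min\{V_h,\ \mathsf B_{h,p}U_p+p-h\},\qquad p=p(h).
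$$
Let $e=(s,a)$ be in layer $h$. Then $r_e+P_eU\le r_e+P_eV\le V(s)$. Also, (9) at layer $h+1$ and $r_e\le1$ give $r_e+P_eU\le\mathsf B_{h,p}U_p(s)+p-h$. Thus $\tilde g_e\ge0$.

In general, let $V_h^+=\min\{V_h+(H-h)\omega,\ H-h\}$. Then $\omega(r,V^+)=0$ and $\|V^+-V\|_\infty\le H\omega$. Clipping, as a function of the point and both endpoints, is nonexpansive in the supremum norm, and so are the operators $\mathsf B$. Hence $\|U(V^+)-U(V)\|_\infty\le H\omega$, and part 3 follows. ∎

By part 3 and (8), we have $\mathbb E_\xi\mathbb E_\nu\sum_h|\tilde g_{e_h}|\le\ell+\mathrm{neg}$. In particular, $\ell\ge-\mathrm{neg}$.

**Lemma C.2.** $\ \mathbb E_\xi\|\Gamma\|_\nu^2\le4(L+1)\ell+\mathrm{neg}$.

*Proof.* Fix $k$, and put $\Gamma_I=\sum_{h\in I}\tilde g_{e_h}$ for each $k$-block $I$. For fixed $\xi$, these sums are independent given $\mathcal F_k$, by Lemma C.1(1).

Let $\theta,\theta'$ be conditionally independent copies given $\mathcal F_k$, drawn independently of $\xi$. Put $f_h=\tilde g_{e_h}(\theta)-\tilde g_{e_h}(\theta')$. Then
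$$
\mathbb E_\xi\mathbb E_\nu\operatorname{Var}(\Gamma\mid\mathcal F_k)=\tfrac12\sum_I\mathbb E\Bigl(\sum_{h\in I}f_h\Bigr)^2 .
$$
Fix $\theta,\theta'$, and let $q$ be the right endpoint of $I$. Since $U_q=U'_q$, telescoping gives, for $h\in I$,
$$
\mathbb E\Bigl[\sum_{j=h}^{q-1}f_j\Bigm|\mathcal H_h\Bigr]
=(U-U')(s_h)-\mathbb E\Bigl[\sum_{j=h}^{q-1}(r_{e_j}-r'_{e_j})\Bigm|\mathcal H_h\Bigr].
$$
By Lemma C.1(2), its absolute value is at most $2b^k$. Lemma B.2 now yields
$$
\mathbb E_\xi\mathbb E_\nu\operatorname{Var}(\Gamma\mid\mathcal F_k)\le2b^k\,\mathbb E\sum_h|f_h|\le4b^k(\ell+\mathrm{neg}).
$$
Divide by $b^k$ and sum over $k$. ∎

**Lemma C.3.** *Suppose that $\|x^h\|\le C_1\Lambda$ for every layer $h$. For large $C_2$,*
$$
\Psi_{i+1}-\Psi_i\le\mathbb E_\nu z+\frac{2^{L+2}}{T}\|z\|_\nu^2+\mathrm{neg}.
$$

*Proof.* Put $\eta=(C_1\Lambda)^2/(2T)$. Choose $C_2$ so that $T\ge2$, $\eta\le1/4$ and $e^{4-1/(8\eta)}\le\varepsilon$.

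For a $k$-block $I$, let $\mathbb E_I$ and $\operatorname{Var}_I$ refer to $\nu$ conditioned on $\mathcal F_k$. For real $a$, let $F_I^a$ be the value of $F_I$ after adding $a\langle r^h,x^h\rangle$ to each $\psi_h$. Define
$$
z_I=\sum_{h\in I}\langle r^h,x^h\rangle,\qquad \bar z_I=\mathbb E_Iz_I,\qquad \rho_I^a=F_I^a-F_I-a\bar z_I .
$$

*A global bound.* The map $a\mapsto F_I^a$ is convex, and by the chain rule its derivative at zero is $\bar z_I$. Also,
$$
a\langle r^h,x^h\rangle-\tfrac12\|r^h\|^2-\tfrac12a^2\|x^h\|^2=-\tfrac12\|r^h-ax^h\|^2
$$
is jointly concave in $(a,r^h)$. By repeated use of (F1), $F_I^a-\frac12a^2\sum_{h\in I}\|x^h\|^2$ is concave in $a$. For all endpoint values, it follows that
$$
0\le\rho_I^a\le\tfrac12a^2\sum_{h\in I}\|x^h\|^2\le\eta a^2T_k. \tag{10}
$$

*A recursion.* For $k\ge1$, sum over the $(k-1)$-blocks $I'\subset I$ to define
$$
Y=\frac{\sum_{I'}\bar z_{I'}-\bar z_I}{T_k},\qquad Z^a=\frac{\sum_{I'}\rho_{I'}^a}{T_k}.
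$$
For $k=0$, take $Y=(z_I-\bar z_I)/T_0$ and $Z^a=0$. In both cases $\mathbb E_IY=0$, and the definition of $F_I^a$ gives
$$
\rho_I^a=T_k\log\mathbb E_I\,e^{aY+Z^a}.
$$
By (10), $0\le Z^a\le\eta a^2$ and $\mathbb E_Ie^{aY}\le e^{\eta a^2}$.

Apply Lemma B.1 with $Z=Z^1$, and use $\operatorname{Var}_I(Y+Z)\le2\operatorname{Var}_IY+2\eta\,\mathbb E_IZ$. The variable $T_kY$ is a conditional expectation of $z_I-\bar z_I$, so its variance is at most $\operatorname{Var}_Iz_I$. Since $1+4\eta\le2$, we obtain
$$
\rho_I^1\le2\,\mathbb E_I\sum_{I'}\rho_{I'}^1+\frac4{T_k}\operatorname{Var}_Iz_I+T_k\varepsilon, \tag{11}
$$
where the sum is empty for $k=0$.

*The top block.* Here we must also include the term $-V(s_0)$ of $z$. It has level $L$, so it passes unchanged through all lower levels. Put $Z'=-(V(s_0)-\mathbb E_\nu V(s_0))/T_L$. Then $|Z'|\le1/T\le1/2$, and
$$
\Psi_{i+1}-\Psi_i-\mathbb E_\nu z=T_L\log\mathbb E_\nu e^{Y+Z^1+Z'} .
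$$
Apply Lemma B.1 with $Z=Z^1+Z'$. The variable $T_L(Y+Z')$ is a conditional expectation of $z-\mathbb E_\nu z$. The same calculation therefore gives (11), with $\Psi_{i+1}-\Psi_i-\mathbb E_\nu z$ on the left and $z$ in place of $z_I$.

For $k<L$, conditional independence gives $\sum_I\operatorname{Var}_Iz_I=\operatorname{Var}(z\mid\mathcal F_k)$. Unrolling (11) over the levels proves the lemma. ∎

**Completing the proof.** By (3), the hypothesis of Lemma C.3 fails with probability at most $\varepsilon$. We always have $|\Psi_{i+1}-\Psi_i|\le\sup|z|$, which is polynomially bounded. Thus (6) and Lemma C.2 give
$$
\mathbb E_\xi[\Psi_{i+1}-\Psi_i]\le-\ell+\frac{2^{L+6}(L+1)}{T}\,\ell+\mathrm{neg}\le\mathrm{neg},
$$
provided that $C_2\ge2^{L+6}(L+1)$. Since $\Psi_0\le0$, we conclude that $\mathbb E\Psi_N\le C_L$.

All forecasts lie in simplices, so the coordinates of $y_N-N\mu$ sum to zero for every $\mu\in\mathcal M$. By the minimax theorem,
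$$
\operatorname{dist}_1(y_N,N\mathcal M)=2\max_{r\in[0,1]^d}\bigl[\langle r,y_N\rangle-NV_r^\star(s_0)\bigr].
$$
Each $(r,V_r^\star)$ is a hypothesis with $\omega=0$. By (7), the right side is therefore at most
$$
2\max F_N+d\le2\Psi_N+2D+d .
$$
Its expectation is at most $C_L(d+SHb)\Lambda^4$. Since $b=H^{1/L}$, Proposition 2.1 completes the proof. ∎

## D Proofs for Section 4 Results

**Proof of Corollary 4.1.** We may assume that $N\ge2$. At each state visited in the first $\lceil N/2\rceil$ demonstrations, delete every action except the demonstrated one. Apply Theorem 3.2 to the remaining demonstrations, in this restricted environment, with state indicators as features.

Condition on the first half. Let $p(s)$ be the probability that $\pi^E$ visits $s$, and let $\hat p(s)$ be the expected probability that $\hat\pi$ does. The theorem gives $\|\hat p-p\|_1\le C_LSH^{1+1/L}\Lambda^4/N$.

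Consider the $\ell_1$ error in expected state–action occupancy. A state visited in the first half contributes $|\hat p(s)-p(s)|$. Any other state contributes at most $\hat p(s)+p(s)\le|\hat p(s)-p(s)|+2p(s)$. Averaged over the first half, the extra terms sum to at most
$$
2\sum_sp(s)(1-p(s))^{N/2}\le4SH/N .
$$
This proves the first claim. If $\pi^E$ is optimal, the regret is nonnegative, and Markov's inequality gives the second. ∎

**Proof of Corollary 4.2.** Replace $R$ by its expectation over the successor state. This gives a vector $r\in[0,1]^{SA}$ with $\|r\|\le\sqrt{SA}$.

Unroll the MDP for $\lceil\log(2N)/(1-\gamma)\rceil$ steps. Give the pair $(s,a)$ at time $t$ the feature vector $(1-\gamma)\gamma^t\mathbf 1_{(s,a)}$. These features are normalised, with $d=SA$. Truncation changes any value by at most $1/((1-\gamma)N)$. Apply Theorem 3.1, and multiply its bound by $\|r\|/(1-\gamma)$. ∎

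**Proof of Proposition 4.3.** For part 1, the first transition leads to each of $d$ states with probability $1/(2N)$. Otherwise it leads to a state with zero features. State $j$ has two actions, with features $\pm\mathbf 1_j$. Choose $r$ uniformly from $\{\pm d^{-1/2}\}^d$, and let the demonstrator act optimally.

State $j$ is absent from the data with probability $(1-1/(2N))^N\ge1/2$. In that case the sign of $r_j$ is independent of the data, so the expected loss on visiting $j$ is $d^{-1/2}$. Summing over $j$ gives $\sqrt d/(4N)$.

For part 2, use $S-1$ such states in each of the layers $1,\dots,H-1$, each entered with probability $1/(2N)$ independently of the past. At each of these states, a uniformly chosen action pays $1$ and the other pays $0$. An unseen state costs $1/2$ per visit in expectation. Summing gives $(S-1)(H-1)/(8N)$. ∎

**Proof of Proposition 4.4.** Let $\rho$ bound the norm of a feature sum, so that $\rho=1$ in Theorem 3.1 and $\rho=H$ in Theorem 3.2. Run the same demonstrator under $P$ and under $\hat P$. The two datasets can be coupled to agree except with probability $NH/(HN^2)=1/N$. Runs of any fixed policy can be coupled at least as well.

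Apply the relevant theorem in the environment $\hat P$. Returning to $P$ changes the law of the output, the feature expectation of each policy, and the benchmark. Each of these three changes contributes at most $2\rho/N$. ∎
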